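# COMPACT ORBITS AND THE STRONG CONVERGENCE OF THE PROXIMAL POINT ALGORITHM IN RENORMED SEPARABLE SUPERREFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $D$ be a closed convex subset of a real Banach space $X$. A mapping $T:D\to D$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in D$. The proximal point algorithm looks for a fixed point by means of a sequence satisfying $\|z_{n+1}-Pz_n\|\le\varepsilon_n$, where $\sum\varepsilon_n<\infty$. Here $P$ is either an average $\lambda I+(1-\lambda)T$ with $0<\lambda<1$, or the resolvent $(I+A)^{-1}$ of an $m$-accretive operator. In Hilbert space the $m$-accretive operators are the maximal monotone ones, and the algorithm converges weakly whenever a solution exists (Rockafellar [19]).

Muu and Khang [16] asked when the algorithm converges strongly in a general normed space. They obtained two kinds of answer. In any space it is enough that a fixed point exist and that $(I-P)^{-1}$ be upper semicontinuous at $0$. In a finite-dimensional space, with any norm, the existence of a fixed point suffices. Can the geometry of an infinite-dimensional space also make all further hypotheses on the mapping unnecessary?

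For the Hilbert norm it cannot. Strong convergence fails for averaged mappings (Genel and Lindenstrauss [10]), for proximal mappings of convex functions (Güler [12]), for products of three orthogonal projections (Kopecká and Paszkiewicz [14]), and for Cesàro means of resolvent iterates (Bauschke and Tung [2]). The positive results known to us either restrict the operator, by compactness, symmetry or regularity assumptions [1, 4, 16, 19], or alter the algorithm, as in [3].

In this paper we show that **every separable superreflexive space has an equivalent norm for which every bounded orbit of every nonexpansive self-mapping of the space is relatively compact**. The same holds on closed convex sets with nonempty interior. For this norm the unaltered proximal point algorithm converges strongly for every $m$-accretive operator having a zero. On the domains just mentioned, averaged iterations, Cesàro means, and products of finitely many averaged mappings in any order also converge strongly, provided a (common) fixed point exists. We know of no earlier infinite-dimensional space with any of these properties. On $\ell_2$ the norm is explicit and can be taken as close to the Hilbert norm as we please. Nonexpansiveness and accretivity always refer to the new norm, so there is no conflict with the counterexamples.

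The norm is obtained by adding a compact convex set $K$ to a suitable uniformly convex unit ball. The main point is an alternative. If $I-T$ fails to be proper on bounded sets, then $T$ must also be nonexpansive for the gauge of $K$, and this supplies the missing compactness.

Renormings have been used before to obtain the *existence* of fixed points, notably by van Dulst [7], by Lin [15] for $\ell_1$, and recently for $c_0$ [21]. Our norms share a feature with Lin's: the norm of a vector supported far out is insensitive to small changes in the first coordinates. Rigidity theorems for nonexpansive mappings, with other hypotheses and conclusions, appear in [21] and in Wu [20].

There are two sections. The first constructs the norms and proves the alternative and the compactness of orbits. The second derives the convergence theorems.

## 1. COMPACTNESS OF ORBITS OF NONEXPANSIVE MAPPINGS

Let $X$ be a separable real Banach space with a uniformly convex norm $|\cdot|$ and closed unit ball $B$. Suppose that this norm satisfies the nonstrict Opial condition

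$$\limsup_n|h_n|\le\limsup_n|h_n+x|\quad\text{whenever } h_n\to0 \text{ weakly and } x\in X. \tag{1}$$

The usual norm of $\ell_p$, $1<p<\infty$, is an example. Let $K\subset X$ be a compact convex symmetric set whose linear span $L=\bigcup_{M>0}MK$ is dense. The norm $\|\cdot\|$ with closed unit ball $B+K$ will be called a *flattened norm*. If $K\subset\varepsilon B$, then $\|x\|\le|x|\le(1+\varepsilon)\|x\|$.

Given $T:D\to D$, we say that $I-T$ is *proper* if every bounded sequence $\{x_n\}$ in $D$ for which $x_n-Tx_n$ converges has a convergent subsequence. We say that $T$ *preserves $K$* if, for all $x,y\in D$ and $M>0$,

$$x-y\in MK\quad\Longrightarrow\quad Tx-Ty\in MK.$$

**THEOREM 1.** *Let $X$ carry a flattened norm, let $D\subset X$ be closed and convex with nonempty interior, and let $T:D\to D$ be nonexpansive. Then:*

*(i) $I-T$ is proper or $T$ preserves $K$;*

*(ii) if one orbit $\{T^nx\}$ is bounded, then $T$ has a fixed point and all its orbits are relatively compact.*

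We need four lemmas, in which $X$, $D$ and $T$ are as in the theorem.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and let $W$ be the corresponding ultrapower of $X$. Its elements are the classes $[w_n]$ of bounded sequences, and $X$ is identified with the constant sequences. Both norms extend to $W$ by taking limits along $\mathcal U$, and $(W,|\cdot|)$ is uniformly convex. Put

$$\pi[w_n]=\text{weak-}\lim_{\mathcal U}w_n,\qquad \tau=I-\pi,\qquad W_0=\ker\pi.$$

Thus $W=X\oplus W_0$. Since $X^*$ is separable, a weak limit and finitely many numerical limits along $\mathcal U$ can be realized along one subsequence. Hence (1) gives

$$|\tau w|\le|w|\qquad(w\in W). \tag{2}$$

**LEMMA 1.** *(a) For $w\in W$ we have $|\tau w|\le\|w\|\le|w|$. In particular the two norms agree on $W_0$.*

*(b) For $h\in W_0$ and $x\in X$, we have $\|h+x\|\le|h|$ if and only if $x\in|h|K$.*

*(c) If $w,w'\in W$ are nonzero and $\|w+w'\|=\|w\|+\|w'\|$, then $w/\|w\|-w'/\|w'\|\in2K$.*

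*Proof.* Every sequence in $K$ converges in norm along $\mathcal U$. Therefore the unit ball of $(W,\|\cdot\|)$ is $B_W+K$, where $B_W$ is the unit ball of $(W,|\cdot|)$. Since $\tau$ vanishes on $K$, (a) follows from (2). The "if" part of (b) is also clear.

Conversely, let $\|h+x\|\le|h|$. There is $k\in K$ such that $x'=x-|h|k$ satisfies $|h+x'|\le|h|$. If $x'\ne0$, strict convexity gives $|h+x'/2|<|h|$, contrary to (2). So $x=|h|k$.

For (c), write $w/\|w\|=b+k$ and $w'/\|w'\|=b'+k'$ with $b,b'\in B_W$ and $k,k'\in K$. If $b\neq b'$, every proper convex combination of $b$ and $b'$ is interior to $B_W$. Then $(w+w')/(\|w\|+\|w'\|)$ is interior to $B_W+K$, although its norm is one. Hence $b=b'$. ∎

Let $\widetilde D\subset W$ be the convex set of classes of bounded sequences in $D$. Interior points of $D$ are interior points of $\widetilde D$. The formula $T[w_n]=[Tw_n]$ extends $T$ to a nonexpansive self-mapping of $\widetilde D$. By Lemma 1(a), the mapping $F=\tau T:\widetilde D\to W_0$ satisfies

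$$|Fa-Fb|\le\|a-b\|. \tag{3}$$

Call $b\in\widetilde D$ *tight* if there are a two-dimensional subspace $Z\subset W_0$ and a linear isometry $\Lambda:Z\to W_0$ such that

$$b+z\in\widetilde D,\qquad F(b+z)=Fb+\Lambda z$$

for all sufficiently small $z\in Z$.

The next lemma is the heart of the matter. It moves a tight point a distance $M$, measured by the gauge of $K$, in $n$ steps. Each step reduces the squared radius of the available disc in $Z$ by only $(M/n)^2$, so the total loss tends to zero.

**LEMMA 2.** *If some point of $D$ is a norm limit of tight points, then $T$ preserves $K$.*

*Proof.* We first prove the following assertion.

($*$) *If $b$ is tight, $v\in MK$, and $b+v$ is interior to $\widetilde D$, then $b+v$ is tight and $T(b+v)-Tb\in MK$.*

Let $Z$ and $\Lambda$ be associated with $b$, and choose a Euclidean norm $|\cdot|_e\le|\cdot|$ on $Z$. Take $r>0$ so small that, whenever $|z|_e\le r$, both $b+z$ and $b+v+z$ lie in $\widetilde D$ and $F(b+z)=Fb+\Lambda z$. For an integer $n>M^2/r^2$ put

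$$\delta=M/n,\qquad b_j=b+jv/n\quad(0\le j\le n).$$

Then $n\delta^2<r^2$, and $b_j+z\in\widetilde D$ for $|z|_e\le r$ by convexity.

For each $z\in Z$ choose $e(z)\in Z$, orthogonal to $z$ in the Euclidean structure, with $|e(z)|=\delta$. Then

$$|z\pm e(z)|_e^2\le|z|_e^2+\delta^2. \tag{4}$$

Since $v/n\in\delta K$, Lemma 1(b) gives

$$\|(b_{j+1}+z)-(b_j+z\pm e(z))\|\le\delta. \tag{5}$$

We claim that for $0\le j\le n$,

$$F(b_j+z)=Fb+\Lambda z\qquad\text{if }|z|_e^2\le r^2-j\delta^2. \tag{6}$$

This holds for $j=0$. Assume it for some $j<n$, and let $|z|_e^2\le r^2-(j+1)\delta^2$. By (4), the induction hypothesis applies to $z\pm e(z)$. By (3) and (5), the vector $u=F(b_{j+1}+z)-Fb-\Lambda z$ therefore satisfies

$$|\Lambda e(z)\pm u|\le\delta=|\Lambda e(z)|.$$

Strict convexity forces $u=0$, which proves (6). The case $j=n$ shows that $b+v$ is tight and that $F(b+v)=Fb$.

Now put $z_n=0$ and $z_j=z_{j+1}+e(z_{j+1})$ for $j=n-1,\dots,0$. By (4),

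$$|z_j|_e^2\le(n-j)\delta^2\le r^2-j\delta^2.$$

By (5) and (6), the vectors $d_j=T(b_{j+1}+z_{j+1})-T(b_j+z_j)$ satisfy $\|d_j\|\le\delta=|\tau d_j|$. Lemma 1(b) gives $\pi d_j\in\delta K$. Summing over $j$, we get

$$\pi\big(T(b+v)-T(b+z_0)\big)\in MK.$$

Since $|z_0|_e\le M/\sqrt n$ and $K$ is closed, letting $n\to\infty$ gives $\pi(T(b+v)-Tb)\in MK$. We have already seen that $\tau(T(b+v)-Tb)=0$, so ($*$) is proved.

Suppose now that tight points $a_n$ converge to $p\in D$. Let $x,y$ be interior points of $D$ with $y-x\in MK$. Choose $v_n\in L$ with $v_n\to x-p$. Then $a_n+v_n\to x$, so $a_n+v_n$ is tight for large $n$, by ($*$). A second application of ($*$) gives, for large $n$,

$$T(a_n+v_n+y-x)-T(a_n+v_n)\in MK.$$

In the limit, $Ty-Tx\in MK$. For arbitrary $x,y\in D$ with $y-x\in MK$, apply this to $(1-t)x+to$ and $(1-t)y+to$, where $o$ is interior to $D$, and let $t\downarrow0$. ∎

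**LEMMA 3.** *Let $b_1,b_2,b_3\in\widetilde D$ be affinely independent, with differences in $W_0$. Let $Z$ be the span of these differences, and let $\Lambda:Z\to W_0$ be the linear mapping with $\Lambda(b_i-b_j)=Fb_i-Fb_j$.*

*(a) If $|Fb_i-Fb_j|=|b_i-b_j|$ for all $i,j$, then $|\Lambda z|\le|z|$ on $Z$.*

*(b) If $\Lambda$ is an isometry, every relative interior point of the triangle $b_1b_2b_3$ is tight.*

*Proof.* By (3) and strict convexity, $F$ is affine on every segment $[a,a']$ for which $|Fa-Fa'|=\|a-a'\|$. Under either hypothesis it follows that

$$Fa=Fb_1+\Lambda(a-b_1) \tag{7}$$

on the three sides of the triangle. Every $z\in Z$ is a multiple of the difference of two points on the sides, so (3) and (7) give (a).

In case (b), $F$ preserves the distance between any two points on the sides. It is therefore affine on the segment joining them, and (7) holds on the whole triangle. ∎

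**LEMMA 4.** *Let $\mathcal S$ be a family of nonexpansive self-mappings of $D$ which preserve $K$ and fix the same point $p$. If $E\subset D$ is relatively compact, so is $\bigcup_{S\in\mathcal S}S(E)$.*

*Proof.* Since $D$ has interior points, $D\cap(p+L)$ is dense in $D$. Given $\varepsilon>0$, choose a finite $\varepsilon$-net for $E$ in this set. The net lies in $p+MK$ for some $M$, and so does its image under each $S\in\mathcal S$. Thus every $S(E)$ lies within $\varepsilon$ of the same compact set $p+MK$, and the union is totally bounded. ∎

*Proof of Theorem 1.* (i) Suppose that $I-T$ is not proper. Then there are $\delta>0$ and a sequence $\{y_n\}$ in $D$, converging weakly to some $p\in D$, such that $y_n-Ty_n$ converges in norm and $|y_n-y_m|\ge3\delta$ for $n\ne m$.

Bounded subsets of a line are relatively compact, so only finitely many $y_m$ lie within $\delta$ of a given line. Choose $m(n)>n$ so that $y_{m(n)}$ is at distance at least $\delta$ from $p+\mathbb R(y_n-p)$. The points $p$, $[y_n]$ and $[y_{m(n)}]$ are affinely independent, and their differences lie in $W_0$. At each of them $I-T$ takes a value in $X$, so that $F=\tau$ there. Lemma 3(b) applies, with $\Lambda$ the identity. Hence $p$ is a limit of tight points, and $T$ preserves $K$ by Lemma 2.

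(ii) We find a fixed point by the usual method of asymptotic centers. Let $x_n=T^nx$ be bounded. The function $y\mapsto\limsup\|x_n-y\|$ is continuous, convex and coercive. By reflexivity it attains its minimum $\rho$ over $D$ on a nonempty closed convex set $C$, and $T(C)\subset C$. If $\rho=0$, then $C$ is a point.

Suppose that $\rho>0$ and $y,y'\in C$. Choose a subsequence with $\|x_{n_k}-(y+y')/2\|\to\rho$, and put $a=[x_{n_k}]$. The vectors $a-y$ and $a-y'$ have norm at most $\rho$, and their sum has norm $2\rho$. By Lemma 1(c), $y-y'\in2\rho K$. So $C$ is compact, and Schauder's theorem provides a fixed point $p$.

All orbits are now bounded. Suppose that some orbit $\{x_n\}$ is not relatively compact. Then $\|x_n-p\|$ decreases to a number $r>0$. We shall construct tight points near $p$.

Let $\Pi=\{\alpha\in\mathbb R^3:\alpha_1+\alpha_2+\alpha_3=0\}$. Say that an infinite set $N\subset\mathbb N$ has *profile* $\nu$ if $\{x_n\}_{n\in N}$ converges weakly and

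$$|\alpha_1x_i+\alpha_2x_j+\alpha_3x_k|\to\nu(\alpha)\qquad(i<j<k\text{ in }N,\ i\to\infty),$$

uniformly on bounded subsets of $\Pi$. By weak compactness, Ramsey's theorem and a diagonal argument, as in Brunel and Sucheston [5], every infinite set has an infinite subset with a profile.

The profiles are uniformly Lipschitz seminorms on $\Pi$. Their closure $\mathcal P$, for uniform convergence on the Euclidean unit circle of $\Pi$, is therefore compact. Each $\nu\in\mathcal P$ takes a common value $d(\nu)$ at $(1,-1,0)$, $(1,0,-1)$ and $(0,1,-1)$. If $d(\nu)>0$, then $\nu$ is a norm, because three distinct points of a line cannot be equidistant.

The orbit has a separated subsequence, so $d$ is not identically zero on $\mathcal P$. Among the elements of $\mathcal P$ maximizing $d$, choose one, $\nu'$, with the largest integral over the unit circle.

Take sets $N_k'$ with profiles $\nu_k'\to\nu'$. After passing to infinite subsets, we may assume that $N_k=N_k'-1$ has a profile $\nu_k$. After passing to a subsequence, we may assume that $\nu_k\to\nu\in\mathcal P$. Fix a dense sequence in $X^*$. Choose $k<n_k^1<n_k^2<n_k^3$, with $n_k^i\in N_k$, so large that the following hold for both triples $(x_{n_k^i})_i$ and $(x_{n_k^i+1})_i$:

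- the limits defining $\nu_k$ and $\nu_k'$, respectively, are attained to within $1/k$ on the unit circle;
- the first $k$ functionals have modulus less than $1/k$ on the differences within each triple.

Put $a_i=[x_{n_k^i}]_k$. Then $a_i-a_j$ and $Ta_i-Ta_j$ belong to $W_0$, and for $\alpha\in\Pi$,

$$\Big|\sum\alpha_ia_i\Big|=\nu(\alpha),\qquad\Big|\sum\alpha_iFa_i\Big|=\nu'(\alpha),\qquad\|a_i-p\|=\|Ta_i-p\|=r.$$

By (3), $d(\nu')\le d(\nu)$, and equality holds by maximality. In particular the $a_i$ are affinely independent. Lemma 3(a) gives $\nu'\le\nu$. The maximality of the integral now implies $\nu'=\nu$.

For $0<\theta<1$ put $b_i=p+\theta(a_i-p)$. The vectors $Tb_i-p$ and $Ta_i-Tb_i$ have norms at most $\theta r$ and $(1-\theta)r$, and their sum has norm $r$. Lemma 1(c) yields

$$\frac{Tb_i-p}{\theta}-\frac{Ta_i-Tb_i}{1-\theta}\in X.$$

Applying $\tau$, we obtain $Fb_i=\theta Fa_i$. Since $\nu=\nu'$, Lemma 3(b) applies to the triangle $b_1b_2b_3$. Letting $\theta\to0$, we see that $p$ is a limit of tight points.

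By Lemma 2, $T$ preserves $K$, and hence so do its powers. By Lemma 4 the orbit $\{x_n\}$ is relatively compact, a contradiction. ∎

It remains to produce flattened norms. Recall that a Banach space is superreflexive if and only if it has an equivalent uniformly convex norm (Enflo [9]). Van Dulst [7] showed that every separable space can be renormed to satisfy (1), but we need both properties at once. A related problem for Schauder bases was solved by Guirao and Hájek [11].

**THEOREM 2.** *Every separable superreflexive real Banach space $X$ has an equivalent strictly convex flattened norm.*

*Proof.* We use a theorem of Odell and Schlumprecht [17, Theorem 1.7 and the paragraph following it]: $X$ embeds isomorphically in a Banach space $(Y,|\cdot|_0)$ with a finite-dimensional decomposition such that, for some $1<s<\infty$ and $C_0$,

$$\sum|y_i|_0^s\le C_0\Big|\sum y_i\Big|_0^s$$

for every finite block sequence. An equivalent norm on a subspace extends to an equivalent norm on the whole space. After changing $C_0$, we may thus assume that $X\subset Y$ and that $|\cdot|_0$ is uniformly convex on $X$.

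Let $H_k$ be the projection onto the first $k$ summands, with $H_0=0$, and let $R_k=I-H_k$. Put $N(y)=|y|_0^s$ and, as in [17],

$$G(y)=\sup\Big\{\sum_{i=1}^mN\big((H_{k_i}-H_{k_{i-1}})y\big):0\le k_0<\dots<k_m\Big\}.$$

There is a constant $C$ such that $N\le G\le CN$ and $N(R_ky)\le CN(y)$ for all $k$ and $y$. Concatenating partitions gives

$$G(y)\ge G(H_ky)+G(R_ky). \tag{8}$$

Define

$$\Phi_j=G+N/j,\qquad\Psi_j(y)=\sup_{k\ge0}\Phi_j(R_ky),\qquad|y|^s=\sum_{j\ge1}2^{-j}\Psi_j(y).$$

Each $\Psi_j$ is the $s$-th power of a norm, and these norms are uniformly equivalent to $|\cdot|_0$. So $|\cdot|$ is an equivalent norm, and $|\cdot|\ge|\cdot|_0$. Since $R_lR_k=R_{\max(k,l)}$, we have $|R_ky|\le|y|$. Consequently

$$|h_n+x|\ge|R_k(h_n+x)|\ge|h_n|-|H_kh_n|-|R_kx|.$$

For weakly null $h_n$, letting $n\to\infty$ and then $k\to\infty$ gives (1).

To check uniform convexity on $X$, let $x,y\in X$ satisfy $|x|_0,|y|_0\le1$ and $|x-y|_0\ge\varepsilon$, and put $m=(x+y)/2$. Since $s>1$, there is $\delta>0$, depending only on $\varepsilon$, such that

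$$N(m)\le\tfrac12(N(x)+N(y))-3\delta.$$

Choose $\eta>0$, independent of $k$, so that $|u|_0\le1$ and $G(H_ku)\le\eta$ imply $|N(R_ku)-N(u)|\le\delta$. Then choose $j$ with $C/j\le\eta/2$. For a given $k$ there are two cases.

If $G(H_kx)\le\eta$ and $G(H_ky)\le\eta$, then also $G(H_km)\le\eta$. Hence $N(R_km)\le\frac12(N(R_kx)+N(R_ky))-\delta$, and

$$\Phi_j(R_km)\le\tfrac12(\Psi_j(x)+\Psi_j(y))-\delta/j.$$

Otherwise, say, $G(H_kx)>\eta$. By (8), $\Phi_j(R_kx)\le G(x)-\eta+C/j\le\Psi_j(x)-\eta/2$. By convexity,

$$\Phi_j(R_km)\le\tfrac12(\Psi_j(x)+\Psi_j(y))-\eta/4.$$

Taking the supremum over $k$, and using the convexity of the other $\Psi_i$, we get

$$|m|^s\le\tfrac12(|x|^s+|y|^s)-2^{-j}\min(\delta/j,\eta/4).$$

Thus $|\cdot|$ is uniformly convex on $X$.

Finally let $\{u_j\}$ be dense in the unit ball $B$ of $(X,|\cdot|)$, and put

$$K=\Big\{\sum_j2^{-j}t_ju_j:\sum_jt_j^2\le1\Big\}.$$

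This set is compact, convex and symmetric, and its span is dense. A nonzero functional attains its maximum at exactly one point of $B$ and at exactly one point of $K$, hence at exactly one point of $B+K$. So the norm with unit ball $B+K$ is strictly convex. ∎

**Remark 1.** Theorem 1(ii) also gives the relative compactness of the bounded trajectories of any strongly continuous semigroup $S(t)$ of nonexpansive self-mappings of $D$. Indeed, $S(t)x=S(t-n)S(1)^nx$ for $n\le t<n+1$, and $(t,y)\mapsto S(t)y$ is jointly continuous.

## 2. STRONG CONVERGENCE OF THE PROXIMAL POINT ALGORITHM

Throughout this section, except in Remark 3, $X$ carries a flattened norm, $D\subset X$ is closed and convex with nonempty interior, and $\{\varepsilon_n\}$ is a summable sequence of nonnegative numbers. We first show that asymptotic regularity alone implies strong convergence. The errors are handled as in [16, Lemma 1].

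**LEMMA 5.** *Let $P_n:D\to D$ be nonexpansive mappings with a common fixed point. Suppose that every exact sequence $x_{n+1}=P_nx_n$, started at any index and any point of $D$, satisfies $x_n-P_mx_n\to0$ as $n\to\infty$, for each fixed $m$. Then every sequence $\{z_n\}$ in $D$ with $\|z_{n+1}-P_nz_n\|\le\varepsilon_n$ converges strongly to a common fixed point.*

*Proof.* An exact sequence is bounded. If it were not relatively compact, none of the mappings $I-P_m$ would be proper. By Theorem 1(i), all the $P_m$, and hence all their products, would preserve $K$. Lemma 4 would then make the sequence relatively compact, a contradiction.

So an exact sequence has a strong cluster point, which is fixed by every $P_m$. The distance to this point is nonincreasing, and the whole sequence converges to it.

Let $p_N$ be the limit of the exact sequence started from $x_N=z_N$. Nonexpansiveness gives $\limsup_n\|z_n-p_N\|\le\sum_{n\ge N}\varepsilon_n$. Hence $\{z_n\}$ is a Cauchy sequence. Its limit is $\lim p_N$, which is a common fixed point. ∎

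**THEOREM 3.** *Let $X$ carry a flattened norm, let $D$ be closed and convex with nonempty interior, and let $T:D\to D$ be nonexpansive with a fixed point. Put $P_n=\lambda_nI+(1-\lambda_n)T$, where $\lambda_n\in[0,1]$ and $\sum\lambda_n(1-\lambda_n)=\infty$. Then every sequence in $D$ with $\|z_{n+1}-P_nz_n\|\le\varepsilon_n$ converges strongly to a fixed point of $T$.*

*Proof.* For a nonexpansive self-mapping of a bounded convex subset of any normed space, the condition on $\lambda_n$ implies $x_n-Tx_n\to0$ along exact sequences. This is proved in [6]; for constant $\lambda_n$ see Ishikawa [13] and [16, Theorem 1]. We apply it to the intersection of $D$ with a large closed ball centered at a fixed point. Since $I-P_m=(1-\lambda_m)(I-T)$, Lemma 5 completes the proof. ∎

A multivalued operator $A$ in $X$ is *accretive* if, whenever $a\in Ax$ and $b\in Ay$, there is $\varphi\in X^*$ with

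$$\|\varphi\|\le1,\qquad\varphi(x-y)=\|x-y\|,\qquad\varphi(a-b)\ge0.$$

It is *$m$-accretive* if in addition $I+cA$ is surjective for all $c>0$. The resolvents $J_c=(I+cA)^{-1}$ are then nonexpansive self-mappings of $X$, with fixed point set $A^{-1}(0)$. Since $x=J_c(x+ca)$ for $a\in Ax$,

$$\|x-J_cx\|\le c\|a\|\qquad(a\in Ax). \tag{9}$$

The next theorem needs no assumption on the domain of $A$.

**THEOREM 4.** *Let $X$ carry a flattened norm, let $A$ be $m$-accretive with $A^{-1}(0)\ne\emptyset$, and let $\inf c_n>0$. Then every sequence with $\|z_{n+1}-(I+c_nA)^{-1}z_n\|\le\varepsilon_n$ converges strongly to a solution of $0\in Ax$.*

*Proof.* Let $x_{n+1}=J_{c_n}x_n$ be an exact sequence. It is bounded. Put $a_n=(x_n-x_{n+1})/c_n$, so that $a_n\in Ax_{n+1}$. By (9), $\|a_n\|$ decreases to some $\rho\ge0$. By (9) and Lemma 5, it suffices to show that $\rho=0$. We do this by a variant of Ishikawa's argument.

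Suppose that $\rho>0$. Then $\{c_n\}$ is bounded, since $c_n\rho\le\|x_n-x_{n+1}\|$. We claim that for each fixed $k$,

$$\|x_n-x_{n+k}\|=\rho(c_n+\dots+c_{n+k-1})+o(1)\qquad(n\to\infty). \tag{10}$$

The upper estimate follows from the triangle inequality, and the case $k=1$ is clear. Assume (10) for $k$. By accretivity there is $\varphi_n$, of norm at most one, such that $\varphi_n(a_n)\ge\varphi_n(a_{n+k})$ and

$$\sum_{i=n+1}^{n+k}c_i\varphi_n(a_i)=\|x_{n+1}-x_{n+k+1}\|=\rho\sum_{i=n+1}^{n+k}c_i+o(1).$$

Each $\varphi_n(a_i)$ in the sum is at most $\rho+o(1)$, and $\inf c_i>0$. Hence $\varphi_n(a_{n+k})\to\rho$, and so $\varphi_n(a_n)\to\rho$. The inequality

$$\|x_n-x_{n+k+1}\|\ge c_n\varphi_n(a_n)+\|x_{n+1}-x_{n+k+1}\|$$

now gives (10) for $k+1$. For large $k$, (10) contradicts the boundedness of $\{x_n\}$. ∎

The alternative in Theorem 1(i) also allows several mappings to be used in an arbitrary order.

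**THEOREM 5.** *Let $X$ carry a strictly convex flattened norm, and let $D$ be closed and convex with nonempty interior. Let $P_1,\dots,P_m:D\to D$ have a common fixed point. Suppose that each $P_i$ is either of the form $\lambda I+(1-\lambda)T$, with $0<\lambda<1$ and $T:D\to D$ nonexpansive, or (when $D=X$) a resolvent of an $m$-accretive operator. If $i(n)$ takes each of the values $1,\dots,m$ infinitely often, then every sequence in $D$ with $\|z_{n+1}-P_{i(n)}z_n\|\le\varepsilon_n$ converges strongly to a common fixed point.*

*Proof.* As in Lemma 5, it suffices to treat an exact sequence $x_{n+1}=P_{i(n)}x_n$. Let $p$ be a common fixed point and let $r=\lim\|x_n-p\|$. We may assume that $r>0$.

Let $P$ be one of the mappings, and let $w\in\widetilde D$ satisfy $\|w-p\|=\|Pw-p\|=r$. We claim that $\|(w+Pw)/2-p\|=r$. For an averaged mapping, the convex function $t\mapsto\|w+t(Tw-w)-p\|$ is at most $r$ on $[0,1]$ and equals $r$ at an interior point, so it is constant. For a resolvent, accretivity gives $\|Px-p\|\le\|(x+Px)/2-p\|$ on $X$, and this inequality passes to $W$. The claim follows. By Lemma 1(c) and the strict convexity of $X$,

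$$w-Pw\in2rK,\qquad\text{and}\qquad w=Pw\ \text{ if } w\in D. \tag{11}$$

Suppose that $I-P_i$ is proper, and let $n_k\to\infty$ with $i(n_k)=i$. By (11), applied to $w=[x_{n_k}]$, the sequence $x_{n_k}-P_ix_{n_k}$ has a norm convergent subsequence. By properness, so has $x_{n_k}$. It follows that

$$E=\{x_1\}\cup\{x_{n+1}:I-P_{i(n)}\text{ is proper}\}$$

is relatively compact. Every $x_n$ is the image of a point of $E$ under a product, possibly empty, of the remaining mappings. These preserve $K$ by Theorem 1(i). By Lemma 4, $\{x_n\}$ is relatively compact.

The rest is the usual finite-dimensional argument. Let $x_{n_k}\to x$, so that $\|x-p\|=r$, and suppose that $x$ is not a common fixed point. Let $l_k\ge n_k$ be the first index with $P_{i(l_k)}x\ne x$. Then $\|x_{l_k}-x\|\le\|x_{n_k}-x\|\to0$. Along a subsequence $i(l_k)$ has a constant value $i$, and then $\|P_ix-p\|=\lim\|x_{l_k+1}-p\|=r$. By (11), $P_ix=x$, a contradiction. So $x$ is a common fixed point, and $\|x_n-x\|$ decreases to zero. ∎

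Without averaging, the iterates themselves may oscillate. Their means still converge, by Theorem 1(ii) and an argument going back to Edelstein [8].

**COROLLARY 1.** *Let $X$ carry a strictly convex flattened norm, let $D$ be closed and convex with nonempty interior, and let $T:D\to D$ be nonexpansive with a fixed point. For every $x\in D$, the means $n^{-1}\sum_{j<n}T^jx$ converge strongly to a fixed point.*

*Proof.* We may assume that $0\in D$ and $T0=0$. By Theorem 1(ii) there is a convergent subsequence $T^{n_k}x\to y$. With $m_k=n_{k+1}-n_k\ge1$, we have $T^{m_k}y\to y$. All orbits are relatively compact and $D$ is separable, so a subsequence of $T^{m_k}$ converges pointwise to a nonexpansive mapping $R$ commuting with $T$.

The fixed point set $C$ of $R$ is closed, is invariant under $T$, and contains $0$ and $y$. It is convex because the norm is strictly convex. For $z,z'\in C$,

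$$\|z-z'\|=\|Rz-Rz'\|\le\|Tz-Tz'\|.$$

Thus $T$ is isometric on $C$, and by strict convexity it is affine there. It extends to a linear isometry of the closed span of $C$ into itself. By the mean ergodic theorem for linear contractions of reflexive spaces, the means of the orbit of $y$ converge strongly to a fixed point $y^*\in C$. Finally, for every $k$,

$$\limsup_n\Big\|n^{-1}\sum_{j<n}T^jx-y^*\Big\|\le\|T^{n_k}x-y\|,$$

and the right side tends to zero. ∎

We end with the space in which the question arose.

**COROLLARY 2.** *For $\varepsilon>0$, give $\ell_2$ the norm*

$$\|x\|=\inf_{x=u+v}\max\Big\{\Big(\sum_ju_j^2\Big)^{1/2},\ \frac1\varepsilon\Big(\sum_jj^2v_j^2\Big)^{1/2}\Big\}.$$

*Then $\|x\|\le\|x\|_2\le(1+\varepsilon)\|x\|$, and Theorems 1, 3, 4, 5 and Corollary 1 apply to this norm. In particular, the proximal point algorithm converges strongly for every operator which is $m$-accretive for this norm and has a zero.*

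*Proof.* This is the flattened norm given by the Hilbert ball $B$ and the compact ellipsoid $K=\{v:\sum j^2v_j^2\le\varepsilon^2\}\subset\varepsilon B$. It is strictly convex by the last paragraph of the proof of Theorem 2. ∎

**Remark 2.** The second alternative in Theorem 1(i) cannot be omitted. For the norm of Corollary 2, every mapping $(Tx)_j=f_j(x_j)$, with $f_j$ nonexpansive on $\mathbb R$ and $f_j(0)=0$, is nonexpansive. For $f_j(t)=(1-1/j)t$, the mapping $I-T$ is not proper, and its inverse is not upper semicontinuous at $0$. Thus the sufficient condition of [16, Theorem 2] can fail in these spaces.

**Remark 3.** Some hypothesis on the space is necessary. Partington [18] proved that for uncountable $\Gamma$, every renorming of $\ell_\infty(\Gamma)$ contains an isometric copy of $\ell_\infty$. Such a copy is the range of a projection of norm one. Let $T$ be this projection followed by the right shift. The iterates of $(I+T)/2$ at $(1,1,\dots)$ have norm one and tend to zero coordinatewise, so they do not converge. We do not know whether superreflexivity can be weakened to reflexivity in the renorming result. Nor do we know whether some infinite-dimensional space satisfies the conclusion of Theorem 3 on all closed convex sets, including those with empty interior.
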